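# WRONG DYNAMICS, RIGHT FILTER: THE RECURSIVE ELBO FOR DIFFUSIONS WITH FREQUENT, NOISY, INJECTIVE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model error is a main reason to train a filter on real observations, yet the recovery guarantee for the Normalizing Flow Filter (NFF) assumes a correct model. We study wrong dynamics when observations arrive at intervals $\varepsilon\to0$ and carry a fixed amount of information per unit time. We first prove a general inequality for bounded, slowly varying sensor readings. If the expected recursive-ELBO gap is $O(\varepsilon^2)$ per step, their $n$th posterior moments have time-averaged error $O(\varepsilon^{2^{-n}})$, and every exponent is sharp.

We then let truth and model be different smooth elliptic diffusions on tori. The truth may contain variables that the model omits. We assume a correct initial law, a known Gaussian or Poisson sensor, and a recognition family containing the true posterior given a window of duration $C\log(1/\varepsilon)$. Minimizers of the population NFF loss then have an $O(\varepsilon^2)$ gap per step, however wrong the dynamics are. If the sensor is injective on the model's state space, they converge to the **true** filter in time-averaged total variation, uniformly in the horizon. By contrast, when no variables are omitted, the exact Bayes filter of every wrong model stays bounded away from the truth. For injective sensors and generators affine in the parameters, the rescaled profile loss also approaches a convex quadratic, even when the likelihood has a spurious basin.

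## 1 INTRODUCTION

Data assimilation combines observations with a dynamical model that is almost always wrong. Its forcing is inaccurate, its noise is guessed, and some physical variables are missing. A more accurate Bayesian computation does not remove these errors. Particle filters, filters trained on simulations, and the full-sequence evidence lower bound (ELBO) all target the posterior of the model.

The Normalizing Flow Filter (NFF; Anonymous, 2027) is trained on observed sequences, using a recursive ELBO and a short-horizon continuous ranked probability score (CRPS). Its authors prove that global optima recover the exact filter under correct specification, exact finite memory, and sufficient expressivity. They list misspecification as a limitation. This leaves open whether observation-only training can produce a better filter than the model itself would.

We show that it can remove dynamical model error entirely in the limit of frequent observations, provided the sensor distinguishes model states. The posterior remains diffuse in this limit and is generally non-Gaussian.

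The mechanism is a difference of scales. The recursive ELBO lets the filter depart from the model forecast. Following the true dynamics costs $O(\varepsilon^2)$ per step, whereas a persistent error in the predicted observation costs order $\varepsilon$. The optimum therefore gets the mean reading right. A Bayes update moves the mean in proportion to the variance, so the mean can stay right only if the variance is right. The same reasoning passes from each moment to the next.

**Contributions.**

- **Sharp moment bounds.** For bounded, slowly varying readings, we bound the error in every posterior moment of the reading by the recursive-ELBO gap. The bound needs no mixing, no filter stability, and no relation between true and modeled dynamics. Its exponents are optimal (Theorem 1).
- **Recovery under wrong dynamics.** For elliptic diffusions on a torus, with a correct initial law, a known injective sensor and an adequate recognition family, population NFF minimizers converge to the true filter. Exact finite memory is not needed (Theorem 2).
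- **Convex calibration.** In the same setting, with affine parameter dependence, optimizing out the filter leaves a loss uniformly close to an explicit convex quadratic (Theorem 3).

## 2 PROBLEM SETTING

Observations $Y_1,\dots,Y_T\in\mathbb R^p$ arrive at intervals $\varepsilon\in(0,1]$, and $T\varepsilon\ge1$ throughout. Expectations are under the data-generating law $p^\star$. Write $\mathcal F_t=\sigma(Y_{1:t})$, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\nu(\psi)=\int\psi\,d\nu$. For a real sequence $e$, put

$$\|e\|_T^2=\frac1T\sum_{t=1}^T\mathbb E\,e_t^2 .$$

> **Problem setting.**
> **Provided:** the law of $Y_{1:T}$, and a model with prior $p_0$, transition kernel $P=P_\theta$ and observation kernel $G$.
> **Goal:** the filtering distribution under $p^\star$.
> No $P_\theta$ is assumed to describe the true dynamics.

A *filter* is a sequence $q=(q_t)$ in which $q_t$ is an $\mathcal F_t$-measurable probability measure on the model's state space. Its forecasts are $q_t^-=q_{t-1}P$ and $q_1^-=p_0$.

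**The NFF loss.** With a backward factor $q^B$, the local recursive ELBO is

$$\mathcal L_t=\mathbb E_{q_tq^B}\log\frac{G(X_t,Y_t)\,P(X_{t-1},X_t)\,q_{t-1}(X_{t-1})}{q_t(X_t)\,q^B(X_{t-1}\mid X_t)},$$

and $\mathcal L_1$ is the ordinary ELBO for the prior $p_0$. The optimal backward factor is proportional to $P(x_{t-1},x_t)q_{t-1}(x_{t-1})$. Given $\mathcal F_{t-1}$, define

$$A_t(dx,dy)=p^\star(dy\mid Y_{1:t-1})\,q_t(dx\mid Y_{1:t-1},y),\qquad B_t(dx,dy)=q_t^-(dx)\,G(x,dy),$$

and let $D_t=\mathrm{KL}(A_t\|B_t)$. Substituting the optimal backward factor shows that

$$\Delta_{\rm NFF}:=\mathbb E\Big[\log p^\star(Y_{1:T})-\sum_t\mathcal L_t\Big]\ \ge\ \sum_t\mathbb E D_t,$$

with equality for that factor. This is the expected-gap identity of Anonymous (2027, eqs. 13–15), with its two divergences merged by the chain rule. It holds without correct specification.

The excess CRPS, $\Delta_{\rm CRPS}$, is a weighted sum of terms $\mathbb E\int(\Phi-\Phi^\star)^2dz$ (their eq. 57). Here $\Phi$ is the distribution function of $Y_{t+k,j}$ forecast from $q_t$ by the model, and $\Phi^\star$ is the true one given $\mathcal F_t$. We take weights in $[0,1]$, a fixed bound on the lead $k$, and a fixed multiplier $\lambda\ge0$. Set

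$$\Gamma(\theta,q)=\frac1{T\varepsilon^2}\sum_t\mathbb E D_t,\qquad \mathcal E=\frac{\Delta_{\rm NFF}+\lambda\Delta_{\rm CRPS}}{T\varepsilon^2}\ \ge\ \Gamma. \tag{1}$$

Minimizing the population NFF loss is the same as minimizing $\mathcal E$. We write $\mathcal E(\theta,q)$ when the backward factor is optimal.

## 3 MAIN RESULTS

### 3.1 THE GAP CONTROLS EVERY MOMENT OF THE READING

**Assumption 1.** The model has a noise-free reading $h(x)\in[-1,1]^p$, and the truth has noise-free readings $S_t\in[-1,1]^p$. For some $K\ge1$, all $x,t,j$ and all multi-indices $a$:

1. $\int y\,G(x,dy)=\sqrt\varepsilon\,h(x)$ and $\mathbb E[Y_t\mid S_t,\mathcal F_{t-1}]=\sqrt\varepsilon\,S_t$.
2. $\int y_j^2\,G(x,dy)\le K$ and $\mathbb E_{t-1}Y_{t,j}^2\le K$.
3. $|Ph^a-h^a|\le K|a|^2\varepsilon$ and, for $t\ge2$, $|\mathbb E_{t-1}[S_t^a-S_{t-1}^a]|\le K|a|^2\varepsilon$.

The first two conditions are the white-noise scaling of continuous-time filtering. The third says that both systems evolve at bounded rates. The truth need not be Markov.

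**Theorem 1 (Sharp moment bounds).**

*(a) Under Assumption 1, every filter $q$ satisfies, for $|a|=n\ge1$,*

$$\big\|q_t(h^a)-\mathbb E_t[S_t^a]\big\|_T\ \le\ 160K^2(n+1)^2\sqrt{1+\Gamma}\;\varepsilon^{2^{-n}}. \tag{2}$$

*(b) For every $n$ there are a system with $n+1$ states, satisfying Assumption 1 with $p=1$ and $K=2$, and constants $c_n,C_n>0$ with the following property. For all small $\varepsilon$ and $T=\lceil1/\varepsilon\rceil$, some filter with $\Gamma\le C_n$ makes the left side of (2) at least $c_n\varepsilon^{2^{-n}}$.*

Thus a bounded $\Gamma$ gives error $O(\varepsilon^{1/2})$ for means, $O(\varepsilon^{1/4})$ for covariances, and $O(\varepsilon^{1/8})$ for third moments. The proofs are in Appendices A and B.

### 3.2 FILTER RECOVERY UNDER WRONG DYNAMICS

**Assumption 2.** All coefficients below are smooth and independent of $\varepsilon$ and $T$. Tori carry normalized volume.

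1. *Truth.* $Z=(X,V)$ is a diffusion on $\mathbb T^d\times\mathbb T^{d'}$, $d'\ge0$, with elliptic generator $L^\star$. It is sampled at intervals $\varepsilon$. The first sample has a fixed smooth positive density with $X$-marginal $p_0$.
2. *Model.* $P_\theta=e^{\varepsilon L_\theta}$ on $\mathbb T^d$. Here $L_\theta=L_0+\sum_{i\ge1}\theta_iL_i$ is an elliptic diffusion generator for every $\theta$ in a compact convex set $\Theta$ of finite dimension.
3. *Sensor.* Truth and model share a smooth $h:\mathbb T^d\to[-1,1]^p$. Given the path of $Z$, the $Y_{t,j}$ are independent. Either $Y_{t,j}\sim\mathcal N(\sqrt\varepsilon\,h_j(X_t),1)$, or $h>0$ and $\sqrt\varepsilon\,Y_{t,j}\sim\mathrm{Poisson}(\varepsilon h_j(X_t))$.

The model may have the wrong drift and the wrong noise, and it omits $V$. None of these errors is assumed small.

Let $f_t=p^\star(X_t\mid Y_{1:t})$ be the true filter, and let $f_t^\tau$ be the true posterior given only the last $\tau$ observations. Let $\pi^\theta_t$ be the exact Bayes filter of the model. Call a recognition family *adequate* if, for each $\theta$, it contains $f^\tau$ paired with its optimal backward factor.

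**Theorem 2 (Recovery).** *Under Assumption 2 there is a constant $C_1$ such that the following hold for all small $\varepsilon$, uniformly in $T\ge1/\varepsilon$.*

*(a) If $\tau\ge C_1\varepsilon^{-1}\log(1/\varepsilon)$, then $\mathcal E(\theta,f^\tau)\le C_1$ for every $\theta\in\Theta$. Hence every minimizer over an adequate family, with $\theta$ fixed or learned, has $\Gamma\le C_1$. It satisfies (2) with $S_t=h(X_t)$ and a fixed $K$.*

*(b) Suppose $h$ is injective. For each $M$ there is a function $\omega_M(\varepsilon)\to0$ such that every $(\theta,q)$ with $\Gamma(\theta,q)\le M$ satisfies*

$$\frac1T\sum_t\mathbb E\|q_t-f_t\|_{\rm TV}\le\omega_M(\varepsilon).$$

*(c) Suppose $h$ is injective, $d'=0$ and $L_\theta\ne L^\star$. Then there are $c_\theta,\varepsilon_\theta>0$ such that, for $\varepsilon\le\varepsilon_\theta$,*

$$\frac1T\sum_t\mathbb E\|\pi^\theta_t-f_t\|_{\rm TV}\ge c_\theta.$$

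Part (b) applies to the minimizers in (a). It also applies to any fit whose excess loss is within a constant factor of theirs. By (c), a method that converges to the model's own filter cannot have this property.

### 3.3 THE PROFILE LOSS IS ASYMPTOTICALLY QUADRATIC

Let $F_t$ be the density of $Z_t$ given $\mathcal F_t$, and let $\dagger$ denote the formal adjoint. The true forecast tendency of $f_t$ is $\dot f_t(x)=\int(L^{\star\dagger}F_t)(x,v)\,dv$. Define

$$Q(\theta)=\frac1{2T}\sum_t\mathbb E\int\frac{(\dot f_t-L_\theta^\dagger f_t)^2}{f_t}\,dx. \tag{3}$$

This depends on $\varepsilon$ and $T$. It is a convex quadratic polynomial in $\theta$, because $f_t$ does not depend on $\theta$.

**Theorem 3 (Convex calibration).** *Suppose Assumption 2 holds, $h$ is injective, and $\tau$ is as in Theorem 2(a). Let $\mathcal E_*(\theta)$ be the infimum of $\mathcal E$ over an adequate family. Then*

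$$\sup_{T\ge1/\varepsilon}\ \sup_{\theta\in\Theta}|\mathcal E_*(\theta)-Q(\theta)|\to0\qquad(\varepsilon\to0).$$

*If the $L_i$, $i\ge1$, are linearly independent, then $\nabla^2Q\succeq cI$ for all small $\varepsilon$, with $c>0$ independent of $\varepsilon$ and $T$.*

Under linear independence, $Q$ has a unique minimizer $\theta_Q\in\Theta$, and minimizers of $\mathcal E_*$ lie within $o(1)$ of it. Along the segment from any $\theta$ to $\theta_Q$, the profile loss never rises by more than $o(1)$. When $d'=0$, $L_{\theta_Q}$ is the least-squares projection of $L^\star$ onto the model family, in the norm defined by (3).

Theorems 2 and 3 are proved in Appendices C–E.

## 4 RELATED WORK

**Sequential variational inference and learned filters.** Recursive ELBOs appear in Gregor et al. (2019) and Zhao & Park (2020). Bach et al. (2024) use the marginal form with a known forecast model. Campbell et al. (2021) treat the recursive objective as an approximation and correct it to the full-sequence ELBO, whose excess risk is analyzed by Gassiat & Le Corff (2023). The corrected objective targets the model's posterior, as do the simulation-trained filters of Cui et al. (2026) and Bach et al. (2026). The closest work is Anonymous (2027). We use its loss and gap identity, and we compare against its finite-window oracle.

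**Filtering under misspecification.** Chigansky & van Handel (2007) show, for mixing finite-state chains, that the filter error vanishes uniformly in time as the model error vanishes. González et al. (2026) bound the error of a misspecified filter by its initial error and accumulated dynamical discrepancies. Shen et al. (2026) modify the Kalman update for misspecified models. In Theorem 2 the model error is fixed and the filtering error still vanishes.

**Correct inference from a wrong or absent model.** Mehra (1970) uses innovation correlations to find the optimal linear gain when noise covariances are unknown. Nelson (1992) shows that misspecified ARCH filters track volatility at high frequency, in a regime where the latent value can be estimated consistently. Universal filters (Weissman et al., 2007; Moon & Weissman, 2008) need no signal model when the channel is known, fixed and invertible. Filtering with unknown dynamics is therefore an old idea. Here the channel degenerates as $\varepsilon\to0$, and the result concerns an existing training loss, used without modification.

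**Sources of technique.** Lemma 1 is a discrete mean-square relative of the Kusuoka–Stroock–Norris lemma (Norris, 1986). Repeated multiplication by $h$ is familiar from filter observability (van Handel, 2009; Kim & Mehta, 2024). Fitting parameters to the equation residual of a data-driven trajectory is the idea behind gradient matching and generalized profiling (Ramsay et al., 2007). Theorem 3 shows that the recursive ELBO performs such a fit on filtering densities.

## 5 EXAMPLES

### 5.1 A RANDOM WALK WITH A FALSE DRIFT

This linear example lies outside our assumptions, but it displays the two scales exactly. Let $X$ be a Gaussian random walk with step variance $\varepsilon$, and let $Y_t\sim\mathcal N(\sqrt\varepsilon X_t,1)$. The model adds a false drift $b\varepsilon$ per step. In steady state the forecast variance solves $v^2=1+\varepsilon v$.

Let $q_t$ be the true filter shifted by a constant $e$. In the coordinates $(x,y-\sqrt\varepsilon x)$, both $A_t$ and $B_t$ are Gaussian with covariance $\mathrm{diag}(v,1)$. Their means differ by $(b\varepsilon,\sqrt\varepsilon e)$, so

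$$D_t=\frac{\varepsilon e^2}2+\frac{\varepsilon^2b^2}{2v}.$$

The recursive ELBO selects $e=0$. The model's Kalman filter has $e=b/v$, which tends to $b$.

### 5.2 A LIKELIHOOD WITH A SPURIOUS BASIN

On the circle let $L_\theta=\theta\partial_x+\frac12\partial_x^2$, with $\Theta=[-2,2]$, true parameter $1$ and a uniform prior. Use the Gaussian sensor with $h=(\cos x,\kappa\sin x)$, $0<\kappa\le1$, and let $T=\lceil1/\varepsilon\rceil$. Write $p_\theta$ for the law of $Y_{1:T}$. Coupling $X$ with $-X$ gives $\mathrm{KL}(p_1\|p_{-1})\le4\kappa^2$.

The statistic $(\sqrt\varepsilon\sum_tY_{t,1})^2$ has a bounded second moment, and its mean under $p_\theta$ tends to

$$1+\tfrac12\int_0^1\!\!\int_0^1e^{-|s-s'|/2}\cos(\theta(s-s'))\,ds\,ds'.$$

This differs at $\theta=0$ and $\theta=1$. By inequality (4) below, $\mathrm{KL}(p_1\|p_0)\ge c>0$ for small $\varepsilon$, with $c$ independent of $\kappa$. For small fixed $\kappa$, the expected negative log-likelihood therefore has a non-vanishing barrier between $\theta=-1$ and the truth. By Theorem 3, $\mathcal E_*$ is uniformly close to a nondegenerate parabola centered at $1$.

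**Takeaways.** In these examples the recursive ELBO removes a bias that exact Bayesian filtering retains, and a barrier that the exact likelihood retains.

## 6 LIMITATIONS

The results concern population losses and time-averaged errors. They do not address finite samples or the training of a particular flow. Adequacy is an expressivity assumption, and $f^\tau$ may depend on absolute time. The constants in Theorems 2 and 3 depend on the dimension, and we give no rate for $\omega_M$. Theorem 1(b) shows that (2) is sharp among filters with bounded $\Gamma$, but it is not a lower bound for exact minimizers.

Without injectivity we recover only the posterior of the reading. Some such restriction is necessary, since the data say nothing about the dynamics of an independent coordinate that never enters the sensor. Finally, robustness has a cost: the physical parameters affect the profile loss only at order $\varepsilon^2$ per step.

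## 7 CONCLUSION

For elliptic diffusions on a torus under frequent, noisy, injective observation, the population NFF loss over an adequate family separates filtering from calibration. The data determine the filter whether or not the dynamics are right. The dynamics are then fitted to that filter by least squares.

## REFERENCES

Anonymous. Normalizing flow filter: Observation-only learning for non-Gaussian data assimilation. ICLR submission, 2027.

E. Bach, R. Baptista, E. Luk, and A. Stuart. Learning optimal filters using variational inference. arXiv:2406.18066, 2024.

E. Bach, R. Baptista, J. Bröcker, B. Chen, and A. Stuart. Learning probabilistic filters with strictly proper scoring rules. arXiv:2606.26497, 2026.

A. Campbell, Y. Shi, T. Rainforth, and A. Doucet. Online variational filtering and parameter learning. *NeurIPS*, 2021.

P. Chigansky and R. van Handel. Model robustness of finite state nonlinear filtering over the infinite time horizon. *Ann. Appl. Probab.*, 17:688–715, 2007.

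T. Cui, X. Feng, C. Pei, X. Wan, and T. Zhou. Amortized filtering and smoothing with conditional normalizing flows. arXiv:2604.07169, 2026.

É. Gassiat and S. Le Corff. Variational excess risk bound for general state space models. arXiv:2312.09607, 2023.

F. González, Ö. D. Akyildiz, D. Crisan, and J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378, 2026.

K. Gregor, G. Papamakarios, F. Besse, L. Buesing, and T. Weber. Temporal difference variational auto-encoder. *ICLR*, 2019.

J. W. Kim and P. G. Mehta. Duality for nonlinear filtering I: Observability. *IEEE Trans. Automat. Control*, 69, 2024.

R. K. Mehra. On the identification of variances and adaptive Kalman filtering. *IEEE Trans. Automat. Control*, 15, 1970.

T. Moon and T. Weissman. Universal filtering via hidden Markov modeling. *IEEE Trans. Inform. Theory*, 54, 2008.

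D. B. Nelson. Filtering and forecasting with misspecified ARCH models I. *J. Econometrics*, 52, 1992.

J. Norris. Simplified Malliavin calculus. *Séminaire de Probabilités XX*, 1986.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

J. O. Ramsay, G. Hooker, D. Campbell, and J. Cao. Parameter estimation for differential equations: A generalized smoothing approach. *J. R. Stat. Soc. B*, 69, 2007.

Z. Shen, G. Duran-Martin, and C. J. Oates. Predictively-oriented Kalman filtering. arXiv:2606.03230, 2026.

R. van Handel. Observability and nonlinear filtering. *Probab. Theory Related Fields*, 145, 2009.

T. Weissman, E. Ordentlich, M. Weinberger, A. Somekh-Baruch, and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory*, 53, 2007.

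Y. Zhao and I. M. Park. Variational online learning of neural dynamics. *Front. Comput. Neurosci.*, 14, 2020.

## A MOMENT BOUNDS FROM THE EXPECTED GAP

For probability measures $A,B$ and any function $\varphi$,

$$|A(\varphi)-B(\varphi)|^2\le2\big(A(\varphi^2)+B(\varphi^2)\big)\,\mathrm{KL}(A\|B). \tag{4}$$

To see this, factor $dA-dB=(\sqrt{dA}+\sqrt{dB})(\sqrt{dA}-\sqrt{dB})$, apply Cauchy–Schwarz, and use $\int(\sqrt{dA}-\sqrt{dB})^2\le\mathrm{KL}(A\|B)$.

**Lemma 1 (From one moment to the next).** *Suppose Assumption 1 holds. Let $e,e'$ be adapted sequences bounded by $2$ in absolute value. Suppose that for some $j$ and all $t\ge2$,*

$$|\mathbb E_{t-1}e_t-e_{t-1}|\le R_t,\qquad|\mathbb E_{t-1}[e_tY_{t,j}]-\sqrt\varepsilon\,e'_{t-1}|\le R_t,$$

*where $\|R\|_T\le\Lambda\varepsilon$ and $\Lambda\ge1$. Then $\|e'\|_T^2\le20K(\Lambda\|e\|_T+\Lambda^2\varepsilon)$.*

*Proof.* Let $v_t=\mathrm{Var}(e_t\mid\mathcal F_{t-1})$. Split $\mathbb E_{t-1}[e_tY_{t,j}]$ into a covariance and a product of means. Since $|\mathbb E_{t-1}Y_{t,j}|\le\sqrt\varepsilon$, its absolute value is at most $\sqrt{Kv_t}+\sqrt\varepsilon(|e_{t-1}|+R_t)$. Therefore

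$$\varepsilon(e'_{t-1})^2\le3Kv_t+3\varepsilon e_{t-1}^2+12R_t^2. \tag{5}$$

The variances telescope up to a drift term:

$$\mathbb Ev_t=\mathbb Ee_t^2-\mathbb E(\mathbb E_{t-1}e_t)^2\le\mathbb Ee_t^2-\mathbb Ee_{t-1}^2+2\,\mathbb E|e_{t-1}|R_t. \tag{6}$$

Put $\sigma=\|e\|_T\le2$ and $m=\max\{1,\lceil\sigma/(2\varepsilon)\rceil\}\le T$. Some index $s$ among the last $m$ has $\mathbb Ee_s^2\le T\sigma^2/m\le2T\varepsilon\sigma$. Summing (6) and applying Cauchy–Schwarz gives

$$\sum_{t=2}^s\mathbb Ev_t\le2T\varepsilon\sigma(1+\Lambda).$$

Now sum (5) over $2\le t\le s$. The remaining terms $e'_s,\dots,e'_T$ contribute at most $4m/T\le4m\varepsilon\le2\sigma+4\varepsilon$ to $\|e'\|_T^2$. Hence

$$\|e'\|_T^2\le6K\sigma(1+\Lambda)+3\sigma^2+12\Lambda^2\varepsilon+2\sigma+4\varepsilon\le20K(\Lambda\sigma+\Lambda^2\varepsilon).\qquad\square$$

**Proof of Theorem 1(a).** We may assume $\Gamma<\infty$. Put $e_t^a=q_t(h^a)-\mathbb E_tS_t^a$. Fix $|a|=n\ge0$, and let $a'$ be $a$ with its $j$th entry increased by one. Apply (4) to $A_t,B_t$, first with $h^a(x)$ and then with $h^a(x)y_j$:

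$$|\mathbb E_{t-1}q_t(h^a)-q_t^-(h^a)|\le2\sqrt{D_t},\qquad|\mathbb E_{t-1}[q_t(h^a)Y_{t,j}]-\sqrt\varepsilon\,q_t^-(h^{a'})|\le2\sqrt{KD_t}.$$

For the truth, the tower property gives the exact identities

$$\mathbb E_{t-1}\mathbb E_tS_t^a=\mathbb E_{t-1}S_t^a,\qquad\mathbb E_{t-1}\big[(\mathbb E_tS_t^a)Y_{t,j}\big]=\sqrt\varepsilon\,\mathbb E_{t-1}S_t^{a'}.$$

Subtract, and use condition 3 of Assumption 1 to move the forecasts back to time $t-1$. The pair $(e^a,e^{a'})$ then satisfies Lemma 1 with

$$R_t=2K\big(\sqrt{D_t}+(n+1)^2\varepsilon\big),\qquad\Lambda_n=4K(n+1)^2\sqrt{1+\Gamma}.$$

Let $x_n=\max_{|a|=n}\|e^a\|_T/\Lambda_n$. Then $x_0=0$, and $x_{n+1}^2\le20K(x_n+\varepsilon)$ because $\Lambda_n$ increases. Induction gives $x_n\le40K\varepsilon^{2^{-n}}$, which is (2). $\square$

## B SHARPNESS OF THE EXPONENTS

This appendix proves Theorem 1(b). Constants may depend on $n$ and on the order $r\ge2$ of the $L^r$ norm $\|\cdot\|_r$.

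**The system.** Let $X$ be constant in time and uniform on $n+1$ distinct points of $[-1,1]$. Take $h(x)=x$, $Y_t\sim\mathcal N(\sqrt\varepsilon X,1)$, and the correct model, so that $P$ is the identity. The true filter is $f_t=\varrho_tf_{t-1}$, where $f_0$ is uniform, $\varrho_t=g_t/f_{t-1}(g_t)$, and $g_t(x)=e^{\sqrt\varepsilon Y_tx-\varepsilon x^2/2}$. We have

$$\mathbb E_{t-1}\varrho_t(x)=1,\qquad\varrho_t(x)-1=\sqrt\varepsilon\,Y_t\,(x-f_{t-1}(h))+O(\varepsilon e^{C|Y_t|}). \tag{7}$$

Also $\min f_t\ge c\exp(-2\sqrt\varepsilon|\sum_{u\le t}Y_u|)$. Since $T\varepsilon\le2$, all moments of $1/\min f_t$ are bounded.

**A perturbation with one time scale per moment.** Let $\sigma_j=\varepsilon^{2^{-j}}$, so that $\sigma_j=\sigma_{j+1}^2$. A signed measure $\eta$ on the state space is determined by its moments $m^j=\eta(h^j)$, $0\le j\le n$, and these can be prescribed freely. Define $\tilde\eta$ by

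$$\tilde m^j=(1-\varepsilon/\sigma_j)m^j\quad(j<n),\qquad\tilde m^n=m^n+\varepsilon\sigma_n.$$

Set $\eta_0=0$ and $\eta_t=\varrho_t\tilde\eta_{t-1}$. By (7), the variables $\xi_t^j=\tilde\eta_{t-1}(h^j(\varrho_t-1))$ are martingale differences, and

$$m_t^j=\sum_{u\le t}(1-\varepsilon/\sigma_j)^{t-u}\xi_u^j\quad(j<n),\qquad m_t^n=t\varepsilon\sigma_n+\sum_{u\le t}\xi_u^n.$$

We use Burkholder's inequality in the form $\|\sum c_u\xi_u\|_r^2\le C\sum c_u^2\|\xi_u\|_r^2$. Since $\|\xi_t^j\|_r\le C\sqrt\varepsilon\|\tilde\eta_{t-1}\|_r$, Gronwall's lemma gives $\|\eta_t\|_r\le C\sigma_n$.

Let $b_j=\max_t\|m_t^j\|_r$. For $j<n$, (7) gives the finer bound $\|\xi_t^j\|_r\le C\sqrt\varepsilon(b_j+b_{j+1})+C\varepsilon$. Hence

$$b_j\le C\sqrt{\sigma_j}\,(b_j+b_{j+1}+\sqrt\varepsilon).$$

For small $\varepsilon$, absorb $b_j$ on the left and induct downward from $j=n$, using $\sqrt\varepsilon\le\sigma_{j+1}$. This yields

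$$b_j\le C\sigma_j\quad(0\le j\le n),\qquad\|\tilde\eta_t-\eta_t\|_r\le C\varepsilon. \tag{8}$$

**The filter and its gap.** Call $t$ *good* if $|\eta_t|\le f_t/2$ pointwise. Markov's inequality with $r=2^{n+1}$ shows that this fails with probability at most $C\varepsilon^2$. Define $q_t=(f_t+\eta_t)/(1+m_t^0)$ at good times, and $q_t=f_t$ otherwise.

By the chain rule, $\mathbb ED_t$ is the sum of an expected predictive divergence and the expected divergence of $q_t$ from the Bayes update of $q_{t-1}$.

Bounding the predictive divergence by $\chi^2$ and expanding $g_t$ gives

$$C\varepsilon\,\mathbb E|q_{t-1}(h)-f_{t-1}(h)|^2+C\varepsilon^2.$$

This is $O(\varepsilon^2)$ by (8), because $|q_t(h)-f_t(h)|\le2(|m_t^1|+|m_t^0|)$.

For the second divergence, recall that $\mathrm{KL}(\nu\|\nu')\le\frac18\operatorname{osc}(\log d\nu/d\nu')^2$. If $t-1$ and $t$ are both good, the density ratio is proportional to

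$$\frac{1+\tilde\eta_{t-1}/f_{t-1}}{1+\eta_{t-1}/f_{t-1}},$$

with numerator and denominator in $[\frac12,\frac32]$. By (8), this case contributes $O(\varepsilon^2)$. Otherwise the oscillation is at most $\log9$, on an event of probability $O(\varepsilon^2)$. Thus $\Gamma\le C$.

**The error.** At good times,

$$q_t(h^n)-f_t(h^n)=\frac{m_t^n-f_t(h^n)m_t^0}{1+m_t^0}.$$

We have $\mathbb Em_t^n=t\varepsilon\sigma_n$ and $b_0\le C\varepsilon$. The event that $t$ is not good contributes $O(\varepsilon)$ to $\mathbb E|m_t^n|$. Therefore

$$\mathbb E|q_t(h^n)-f_t(h^n)|\ge\tfrac23(t\varepsilon\sigma_n-C\varepsilon).$$

For small $\varepsilon$ this is at least $c\sigma_n$ whenever $t\ge T/2$. $\square$

## C THE LOSS OF THE TRUE POSTERIOR UNDER WRONG DYNAMICS

Assumption 2 holds from now on. Constants are independent of $\varepsilon,T,t$ and $\theta$. Assumption 1 holds with $S_t=h(X_t)$ and a fixed $K$, since $\|h^a\|_{C^2}\le C|a|^2$ for $a\ne0$. For the true filter only, $F_t^-$ and $f_t^-$ denote the true forecast densities of $Z_t$ and $X_t$ given $\mathcal F_{t-1}$.

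**Sensor bounds.** Write $G(x,dy)=g_y(x)\gamma(dy)$ and $g_t=g_{Y_t}$. Here $\gamma$ is the observation law for $h\equiv0$ in the Gaussian case and for $h\equiv1$ in the Poisson case. For every $k\ge0$ and $r\ge2$,

$$\int\big(\|g_y-1\|_{C^k}^r+\|1/g_y-1\|_\infty^r\big)\gamma(dy)\le C\varepsilon,\qquad\sup_x\int g_y(x)^{\pm r}\gamma(dy)\le1+C\varepsilon. \tag{9}$$

In the Gaussian case both norms are at most $C\sqrt\varepsilon e^{C|y|}$. In the Poisson case they are $O(\varepsilon)$ when there is no count, and at most $C^n$ when there are $n\ge1$ counts. The second bound in (9) follows from the first, from $\int g_y\,d\gamma=1$, and from

$$z^{\pm r}\le1\pm r(z-1)+C\big(|z-1|^2+|z-1|^r+|1/z-1|^r\big)\qquad(z>0).$$

**Standard tools.** Let $U_s=e^{sL^{\star\dagger}}$. We use three facts.

- *Parabolic estimates.* For real $k$, $\alpha\ge0$ and $0<s\le2$, we have $\|U_s\|_{H^k\to H^{k+2\alpha}}\le Cs^{-\alpha}$ and $U_s1\ge c$. The transition density is bounded below for $s\in[1,2]$. The same holds for $L_\theta$, uniformly on $\Theta$.
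- *Burkholder–Rosenthal inequality* (Pinelis, 1994). For martingale differences $\xi_u$ in a Hilbert space and $r\ge2$,
$$\mathbb E\Big\|\sum\xi_u\Big\|^r\le C\,\mathbb E\Big(\sum\mathbb E_{u-1}\|\xi_u\|^2\Big)^{r/2}+C\sum\mathbb E\|\xi_u\|^r.$$
- *Strong data processing* (see Polyanskiy & Wu, 2017). If any two output laws of a channel are within total variation $1-c$, the channel contracts mutual information by the factor $1-c$.

**Lemma 2 (Regularity, uniformly in time).** *For every $k$ and $r$,*

$$\mathbb E\big(\|F_t\|_{C^k}^r+\|1/F_t\|_\infty^r\big)\le C,\qquad\mathbb E\|F_t-F_s\|_{C^k}^2\le C(t-s)\varepsilon\quad\text{if }0\le(t-s)\varepsilon\le1.$$

*Proof.* We may take $r\ge2$. Let $m=\lceil1/\varepsilon\rceil$. We first treat two cases:

- (i) $Z_1$ has its true law and $t\le m+1$.
- (ii) $Z_1$ is an arbitrary fixed point and $t=m+1$.

Let $\mathbb E_\gamma$ denote expectation when the $Y_u$ are independent with law $\gamma$. Put $\rho_1=\mathrm{Law}(Z_1)$, $\rho_{u+1}=U_\varepsilon(g_u\rho_u)$ and $\zeta_t=\int g_t\rho_t$. Then $F_t=g_t\rho_t/\zeta_t$, and $\mathbb E[\,\cdot\,]=\mathbb E_\gamma[\zeta_t\,\cdot\,]$ on $\mathcal F_t$.

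*Pointwise bounds.* With the observations frozen, $\zeta_t$ is the average of $\prod_{u\le t}g_u(X_u)$ over signal paths. Similarly, $\rho_t(z)$ is the unconditional density of $Z_t$ at $z$, times the average of $\prod_{u<t}g_u(X_u)$ over paths ending at $z$. That density is bounded below in both cases. Jensen's inequality and (9) give

$$\mathbb E_\gamma\zeta_t^{\pm r}\le C,\qquad\sup_z\mathbb E_\gamma\rho_t(z)^{-r}\le C. \tag{10}$$

*Derivatives.* For $s<t\le m+1$,

$$\rho_t=U_{(t-s)\varepsilon}\rho_s+\sum_{u=s}^{t-1}U_{(t-u)\varepsilon}[(g_u-1)\rho_u].$$

The summands are martingale differences under $\mathbb E_\gamma$. The Burkholder–Rosenthal inequality, (9) and Hölder's inequality give

$$\mathbb E_\gamma\|\rho_t\|_{H^{k+2\alpha}}^r\le C\frac{\mathbb E_\gamma\|\rho_s\|_{H^k}^r}{((t-s)\varepsilon)^{\alpha r}}+C\sum_{u=s}^{t-1}\varepsilon\,\frac{\mathbb E_\gamma\|\rho_u\|_{H^k}^r}{((t-u)\varepsilon)^{\alpha r}}.$$

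With $\alpha=0$, Gronwall's lemma propagates every Sobolev bound. This settles case (i), and it bounds the $H^{-d-d'}$ norm in case (ii).

With $\alpha=1/(2r)$ the weights in the sum have bounded total, so $1/r$ derivatives are gained after any fixed positive time. Finitely many such gains within unit time give any prescribed Sobolev bound in case (ii), once $\varepsilon$ is small. For $\varepsilon$ bounded below, one application of $U_\varepsilon$ suffices.

Next, $\nabla(1/\rho_t)=-\nabla\rho_t/\rho_t^2$. Together with (10) and Sobolev embedding, this bounds all moments of $\|1/\rho_t\|_\infty$. Hölder's inequality now gives the first claim in cases (i) and (ii), uniformly in the starting point.

*Later times.* For $t>m+1$, let $F_t'$ be the density of $Z_t$ given $Z_{t-m}$ and $\mathcal F_t$. By the Markov property, case (ii) applies to $F'_t$ conditionally on $Z_{t-m}$. We have $F_t=\mathbb E_tF_t'$, and both $F\mapsto\|F\|_{C^k}^r$ and $F\mapsto\|1/F\|_\infty^r$ are convex. Jensen's inequality completes the first claim.

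*Increments.* Write $F_t-F_{t-1}=(F_t-F_t^-)+(U_\varepsilon-I)F_{t-1}$. The second term has $H^k$ norm at most $C\varepsilon\|F_{t-1}\|_{H^{k+2}}$. The first is a martingale difference under the true law. Since $Y_t$ has conditional density $f_t^-(g_y)$ with respect to $\gamma$, Bayes' rule and (9) give

$$\mathbb E_{t-1}\|F_t-F_t^-\|_{H^k}^2\le C\|F_t^-\|_{H^k}^2\int\|g_y-1\|_{C^k}^2\|1/g_y\|_\infty\,\gamma(dy)\le C\varepsilon\|F_t^-\|_{H^k}^2.$$

Sum using orthogonality, and apply Sobolev embedding. $\square$

Write $O_*(\delta)$ for a quantity whose sup norm is at most $\delta$ times a random variable with uniformly bounded moments of all orders. Put

$$u_t=\frac{\dot f_t-L_\theta^\dagger f_t}{f_t},\qquad\text{so that}\qquad Q(\theta)=\frac1{2T}\sum_t\mathbb Ef_t(u_t^2).$$

By Lemma 2, $\|u_t\|_{C^4}=O_*(1)$, and so $Q\le C$. Moreover $\|u_t-u_s\|_\infty\le O_*(1)\|F_t-F_s\|_{C^2}$. Cauchy–Schwarz then gives

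$$\mathbb E\|u_t-u_s\|_\infty^2\le C\sqrt{(t-s)\varepsilon}\qquad(0\le(t-s)\varepsilon\le1). \tag{11}$$

**Lemma 3 (Loss of the truth).** *We have $\Gamma(\theta,f)=Q(\theta)+O(\varepsilon)$. If $\tau\ge C_1\varepsilon^{-1}\log(1/\varepsilon)$ with $C_1$ large enough, then $\mathcal E(\theta,f^\tau)=Q(\theta)+O(\sqrt\varepsilon)$.*

*Proof. Full history.* For $q=f$, Bayes' rule gives $A_t=f_t^-(dx)G(x,dy)$. Hence $D_1=0$ and $D_{t+1}=\mathrm{KL}(f_{t+1}^-\|f_tP)$. Expanding both semigroups gives $f_tP=f_t+O_*(\varepsilon)$ and

$$f_{t+1}^--f_tP=\varepsilon u_tf_t+O_*(\varepsilon^2). \tag{12}$$

Both densities are at least $c\min F_t$. A Taylor expansion of the divergence therefore gives $D_{t+1}=\frac12\varepsilon^2f_t(u_t^2)+O_*(\varepsilon^3)$. Since $1/T\le\varepsilon$, the first claim follows.

*Forgetting.* Keep $m=\lceil1/\varepsilon\rceil$, and consider the channel $Z_s\mapsto(Y_{s+1:s+m},Z_{s+m})$. Let $\rho,\rho'$ be two of its output densities with respect to $\gamma^{\otimes m}\otimes\mathrm{vol}$. The argument for (10) gives $\int1/\rho\le C$ and $\int1/\rho'\le C$. By Cauchy–Schwarz,

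$$1\le\int\min(\rho,\rho')\cdot\int(1/\rho+1/\rho').$$

So the channel contracts mutual information by a fixed factor $1-c$.

For $t>\tau$ and $s\ge t-\tau$, put $J_s=I(Y_{1:t-\tau};Z_s\mid Y_{t-\tau+1:s})$. By the chain rule and data processing, $J_s$ is nonincreasing and $J_{s+m}\le(1-c)J_s$. Also $J_{t-\tau}\le\mathbb E\log\|F_{t-\tau}\|_\infty\le C$. Pinsker's inequality gives

$$\mathbb E\|f_t-f_t^\tau\|_{L^1}^2\le2J_t\le Ce^{-c\tau\varepsilon}\le C\varepsilon^6, \tag{13}$$

if $C_1$ is large enough. For $t\le\tau$ we have $f_t^\tau=f_t$.

*Finite window.* For any filter $q$ with densities,

$$\mathbb ED_t=\mathbb E\int q_t\log\frac{f_t^-(g_t)\,q_t}{g_t\,q_t^-}\,dx.$$

The density $f_t^\tau$ is a conditional expectation of $f_t$, so it and its reciprocal are $O_*(1)$. So are $g_t$ and $1/g_t$. On the segment from $f$ to $f^\tau$, the integral is therefore Lipschitz in $(q_t,q_{t-1})$ for the $L^1$ norm, with constant $O_*(1)$. By (13), replacing $f$ with $f^\tau$ changes $\mathbb ED_t$ by $O(\varepsilon^3)$.

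*CRPS.* Let $\Phi_x$ be the distribution function of $y_j$ under $G(x,\cdot)$. By (9), $\|\Phi_x-\Phi_{x'}\|_\infty\le C\sqrt\varepsilon$. Bounded first moments give $\|\Phi_x-\Phi_{x'}\|_{L^1}\le C$. For probability densities $\nu,\nu'$, Minkowski's inequality yields

$$\Big\|\int\Phi_x\,(\nu-\nu')(dx)\Big\|_{L^2}^2\le C\sqrt\varepsilon\,\|\nu-\nu'\|_{L^1}^2.$$

Take $\nu=f_t^\tau P^k$ and $\nu'=p^\star(X_{t+k}\mid\mathcal F_t)$. For bounded $k$, both $f_tP^k$ and $\nu'$ equal $f_t+O_*(\varepsilon)$. With (13), this gives $\Delta_{\rm CRPS}\le CT\varepsilon^{5/2}$. $\square$

## D RECOVERY OF THE TRUE FILTER

**Proof of Theorem 2(a).** Combine Lemma 3, the bound $Q\le C$, inequality (1) and Theorem 1(a). $\square$

**Proof of Theorem 2(b).** *Weak convergence.* Let $W_1$ be the Wasserstein distance on $\mathbb T^d$, and put

$$w(q)=\frac1T\sum_t\mathbb E\,W_1(q_t,f_t).$$

Since $h$ is injective, polynomials in $h$ are dense in $C(\mathbb T^d)$ by Stone–Weierstrass. The $1$-Lipschitz functions vanishing at a fixed point form a compact set, so finitely many polynomials approximate all of them to any prescribed accuracy. Theorem 1(a) therefore gives

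$$w(q)\to0\quad\text{uniformly over }T,\theta,q\text{ with }\Gamma(\theta,q)\le M. \tag{14}$$

*Total variation.* Fix $\ell\in(0,\frac12]$. Take $\varepsilon\le\ell$ and $m=\lceil\ell/\varepsilon\rceil$. Let $\mu_t$ be the joint law of $Y_{1:t}$ and a draw from $q_t$. Let $\mathsf K$ be the kernel that moves the state by $P$ and appends an observation drawn from $G$. Then $\mathrm{KL}(\mu_t\|\mu_{t-1}\mathsf K)=\mathbb ED_t$. Pinsker's inequality and contraction of total variation give, for $t>m$,

$$\|\mu_t-\mu_{t-m}\mathsf K^m\|_{\rm TV}\le\sum_{s=t-m+1}^t\sqrt{\mathbb ED_s}.$$

Replace the $m$ appended observations by independent draws from $\gamma$. Then replace those by draws from $p^\star(\cdot\mid Y_{1:t-m})$, made independently of the state. By (9), the chain rule and Pinsker's inequality, each replacement costs at most $C\sqrt\ell$.

The resulting measure is the joint law of $Y_{1:t}$ and a draw from $q_{t-m}P^m$. It has the same observation marginal as $\mu_t$, so

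$$\mathbb E\|q_t-q_{t-m}P^m\|_{\rm TV}\le\sum_{s=t-m+1}^t\sqrt{\mathbb ED_s}+C\sqrt\ell.$$

The time average of the sum is at most $2\ell\sqrt\Gamma$. The same estimate applies to $f$, whose $\Gamma$ is bounded by Lemma 3. Parabolic smoothing gives $\|(\nu-\nu')P^m\|_{\rm TV}\le C_\ell W_1(\nu,\nu')$. The first $m$ times contribute at most $m/T\le2\ell$. Altogether,

$$\frac1T\sum_t\mathbb E\|q_t-f_t\|_{\rm TV}\le C(1+\sqrt M)\sqrt\ell+C_\ell\,w(q).$$

Let $\varepsilon\to0$ using (14), and then let $\ell\to0$. $\square$

## E THE PROFILE LOSS AND THE MODEL'S BAYES FILTER

**Lemma 4 (The cost of staying near the truth).** *For every $\delta>0$ there is $C_\delta$ such that, for all sufficiently small $\varepsilon$, all $T$ and $\theta$, and all filters $q$,*

$$\Gamma(\theta,q)\ge Q(\theta)-\delta-C_\delta\big(w(q)+\varepsilon\big), \tag{15}$$

$$Q(\theta)\le\delta+C_\delta\big(w(\pi^\theta)+\sqrt\varepsilon\big). \tag{16}$$

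*Proof. Test functions.* Take $\ell$ and $m$ as in Appendix D, and fix $N\ge1$. Choose a residue class modulo $m$ on which $\sum_s\mathbb EW_1(q_s,f_s)\le Tw(q)/m$. For each $s\ge1$ in that class with $s+m\le T$, set

$$\psi_t=u_s\,\mathbf 1\{\|u_s\|_{C^4}\le N\}\qquad(s\le t<s+m).$$

Set $\psi_t=0$ at the remaining indices, of which there are at most $2m$. Then $\psi_t$ is $\mathcal F_t$-measurable. By (11), the time average of $\mathbb E\|\psi_t-u_t\|_\infty^2$ is at most $C(\sqrt\ell+N^{-2})$. Since $u\psi-\frac12\psi^2=\frac12u^2-\frac12(u-\psi)^2$, we can fix $\ell$ and $N$, depending only on $\delta$, so that

$$\frac1T\sum_t\mathbb Ef_t\big(u_t\psi_t-\tfrac12\psi_t^2\big)\ge Q(\theta)-\delta. \tag{17}$$

With these test functions fixed, define

$$\Xi(q)=\frac1{T\varepsilon}\sum_{t<T}\mathbb E\big[q_{t+1}(\psi_t)-q_t(P\psi_t)\big].$$

By (12), $\Xi(f)=\frac1T\sum_t\mathbb Ef_t(u_t\psi_t)+O(N\varepsilon)$.

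To compare $\Xi(q)$ with $\Xi(f)$, use $P\psi_t=\psi_t+\varepsilon L_\theta\psi_t+O(N\varepsilon^2)$. The terms $(q_{t+1}-q_t)(\psi_t)$ telescope within each block, and so do those for $f$. Both $\psi_t$ and $L_\theta\psi_t$ are $CN$-Lipschitz. The block endpoints thus contribute at most $CNw(q)/\ell$ to the difference, and the generator terms at most $CNw(q)$. Hence

$$\Xi(q)\ge\frac1T\sum_t\mathbb Ef_t(u_t\psi_t)-C_\delta\big(w(q)+\varepsilon\big). \tag{18}$$

*Proof of (15).* The Donsker–Varadhan inequality gives $D_{t+1}\ge A_{t+1}(\varepsilon\psi_t)-\log B_{t+1}(e^{\varepsilon\psi_t})$. Using $\log z\le z-1$ and $P\psi_t^2=\psi_t^2+O(N^2\varepsilon)$, we obtain

$$\mathbb ED_{t+1}\ge\varepsilon\,\mathbb E\big[q_{t+1}(\psi_t)-q_t(P\psi_t)\big]-\tfrac12\varepsilon^2\,\mathbb Eq_t(\psi_t^2)-C_\delta\varepsilon^3.$$

Sum over $t$ and divide by $T\varepsilon^2$. Replace $q_t(\psi_t^2)$ by $f_t(\psi_t^2)$, at a cost $C_\delta w(q)$. Then apply (18) and (17).

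*Proof of (16).* Take $q=\pi^\theta$ and $\nu=q_tP$. Then $q_{t+1}(\psi_t)-\nu(\psi_t)=b(Y_{t+1})$, where

$$b(y)=\frac{\nu(\psi_tg_y)}{\nu(g_y)}-\nu(\psi_t).$$

This function satisfies $|b(y)|\le2N\|g_y-1\|_\infty\|1/g_y\|_\infty$ and $\int b(y)\nu(g_y)\gamma(dy)=0$. By (9),

$$|\mathbb E_tb(Y_{t+1})|=\Big|\int b(y)\,(f_{t+1}^--\nu)(g_y)\,\gamma(dy)\Big|\le CN\varepsilon\,W_1(f_{t+1}^-,\nu).$$

Each diffusion moves a mean distance $O(\sqrt\varepsilon)$ in one step, so $W_1(f_{t+1}^-,\nu)\le W_1(f_t,q_t)+C\sqrt\varepsilon$. Thus $\Xi(q)\le C_\delta(w(q)+\sqrt\varepsilon)$. Comparing with (18) and (17) gives (16). $\square$

**Lemma 5 (The true filter detects every generator).** *Let $h$ be injective. Let $\mathcal V$ be a finite-dimensional normed space of differential operators on $\mathbb T^d$, of order at most two and with smooth coefficients. There is $c>0$ such that, for all small $\varepsilon$, all $T\ge1/\varepsilon$ and all $L\in\mathcal V$,*

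$$\frac1T\sum_t\mathbb E\int\frac{(L^\dagger f_t)^2}{f_t}\ \ge\ c\|L\|^2.$$

*Proof.* Suppose not. Then the left side tends to zero along a sequence with $\varepsilon\to0$, horizons $T\ge1/\varepsilon$, and unit-norm operators converging to some $L\ne0$.

Choose a smooth $\varphi$ such that $\chi=L\varphi$ is not identically zero and $|\chi|\le1$. For any operator $L'$, Cauchy–Schwarz gives

$$|f_t(L'\varphi)|^2\le\|\varphi\|_\infty^2\int\frac{(L'^\dagger f_t)^2}{f_t}.$$

Hence $\|f_t(\chi)\|_T\to0$ along the sequence.

Put $e_t^a=f_t(\chi h^a)$. The tower property gives $\mathbb E_{t-1}e_t^a=f_t^-(\chi h^a)$ and $\mathbb E_{t-1}[e_t^aY_{t,j}]=\sqrt\varepsilon f_t^-(\chi h^ah_j)$. Also $|f_t^-(\psi)-f_{t-1}(\psi)|\le\varepsilon\|L^\star\psi\|_\infty$ for smooth $\psi$. So Lemma 1 applies with $R_t=C_a\varepsilon$, and induction gives $\|f_t(\chi h^a)\|_T\to0$ for every $a$.

Approximating $\chi$ uniformly by polynomials in $h$ yields $\|f_t(\chi^2)\|_T\to0$. But Lemma 2 gives $\mathbb Ef_t(x)\ge1/\mathbb E[1/f_t(x)]\ge c$, so $\mathbb Ef_t(\chi^2)\ge c\int\chi^2>0$ for all $t$. This is a contradiction. $\square$

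**Proof of Theorem 2(c).** When $d'=0$, we have $\dot f_t-L_\theta^\dagger f_t=(L^\star-L_\theta)^\dagger f_t$. Lemma 5 gives $Q(\theta)\ge c>0$ for small $\varepsilon$. Taking $\delta=c/2$ in (16) bounds $w(\pi^\theta)$ away from zero. On a torus, $W_1$ is at most a constant times total variation. $\square$

**Proof of Theorem 3.** Adequacy and Lemma 3 give $\mathcal E_*(\theta)\le Q(\theta)+C\sqrt\varepsilon$.

For the lower bound, use $\mathcal E\ge\Gamma$, and let $M$ be a uniform upper bound on $Q$. A filter with $\Gamma>M$ has $\mathcal E\ge Q(\theta)$. For a filter with $\Gamma\le M$, (14) and (15) give $\mathcal E\ge Q(\theta)-\delta-o(1)$, uniformly in $T$, $\theta$ and $q$. Since $\delta$ is arbitrary, the convergence follows.

The Hessian bound is Lemma 5 applied to the span of the $L_i$, $i\ge1$. $\square$
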